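\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\BA}{\mathcal{BA}}
\newcommand{\BAo}{\mathcal{BA}^{\circ}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{On the Curse of Dimensionality in Classification\\ with Locally Barron Regression Functions}
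\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barron-type assumptions are a standard explanation for the dimension-free convergence rates of neural networks. Ko, Suh and Huo stated such a rate, uniformly over regression functions that belong to the Barron approximation space on each set of some finite open cover. We determine the minimax excess risk in this model and find that it suffers from the curse of dimensionality. On $[0,1]^d$, $d\ge2$, with margin exponent $\alpha$ and all constants fixed, it is of exact order $n^{-(1+\alpha)/(2+\alpha+2d)}$, already for covers by two sets. The term $2d$ becomes $3d/2$ when the weights of the approximating networks are uniformly bounded, $d$ for classical Barron functions, and $d/2$ for the variation space of shallow ReLU networks. Each rate is attained, without logarithmic loss, by a deep ReLU network classifier. The cause is topological: gluing Barron functions creates one free bit for each region enclosed between their graphs. We also quantify how much overlap of the cover removes the curse. Finally, we show that convex covers have a dimension-free exponent with no condition on the overlap, whereas star-shaped covers do not.
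\end{abstract}

\section{Introduction}

Barron \cite{Bar92,Bar93} proved that a function with a finite first Fourier moment is approximated by shallow networks with $m$ neurons at the rate $m^{-1/2}$ in every dimension. This theorem underlies many dimension-free rates in regression and classification. Its hypothesis is global, unlike a H\"older condition, which can be checked one neighborhood at a time. It is natural to ask whether the statistical benefit survives when the hypothesis holds only locally.

Ko, Suh and Huo \cite{KSH23} studied binary classification under an assumption of this kind. They require that the domain has an open cover $U_1,\dots,U_M$ such that the regression function $\eta$ belongs, on each $U_i$, to the Barron approximation space of \cite{CPV23}. Under the margin condition with exponent $\alpha$, they state that the minimax excess risk is $n^{-(1+\alpha)/(3(2+\alpha))}$ up to a logarithmic factor. Their upper bound glues the local approximations by a smooth partition of unity, whose cost is treated as a constant. The cover, however, varies with the distribution and is unknown to the learner.

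This paper computes the cost of the unknown cover. We fix the domain $[0,1]^d$, the number $M\ge2$ of sets and every numerical constant in the model, and leave only the open sets free. We prove that
\begin{equation}\label{eq:intro}
\inf_{\widehat g}\ \sup_P\ \bigl\{P(\widehat g(X)\ne Y)-L^*\bigr\}\ \asymp\ n^{-\frac{1+\alpha}{2+\alpha+2d}},
\end{equation}
where $L^*$ is the Bayes risk. This is the rate for the entire H\"older class of smoothness $1/2$. For $d>2+\alpha$, no classifier attains the rate stated in \cite{KSH23} uniformly over covers. For $d<2+\alpha$, that rate can be improved by a power of $n$. The curse persists for the other common notions of Barron function, and we find the exact rate for each. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.55}
\caption{Excess risk rates under the margin condition with exponent $\alpha$}\label{tab}
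\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Regression function & Cover & Rate\\ \hline
\cite{AT07} & H\"older of smoothness $\beta$ & none & $\asymp n^{-\frac{1+\alpha}{2+\alpha+d/\beta}}$\\
\cite{KSH23} & Barron approximation space & open & $n^{-\frac{1+\alpha}{3(2+\alpha)}}$ (stated, up to logs)\\ \hline
This paper & Barron approximation space & open & $\asymp n^{-\frac{1+\alpha}{2+\alpha+2d}}$\\
 & the same, uniformly bounded weights & open & $\asymp n^{-\frac{1+\alpha}{2+\alpha+3d/2}}$\\
 & classical Barron & open & $\asymp n^{-\frac{1+\alpha}{2+\alpha+d}}$\\
 & ReLU variation space & open & $\asymp n^{-\frac{1+\alpha}{2+\alpha+d/2}}$\\
 & classical Barron, $d\ge3$ & star-shaped & $n^{-\frac{1+\alpha}{1+\alpha+d}}$ (up to a log)\\
 & any of the four & convex & $\lesssim(\log n/n)^{\frac{1+\alpha}{4+\alpha}}$\\ \hline
\end{tabular}
\end{table}

The lower bound rests on a simple observation. A periodic array of $k^d$ smooth bumps is a cheap function for a shallow network, since its cost is polynomial in $k$ with an exponent independent of $d$. Call this function $\Psi$. If we change the signs of an arbitrary set of bumps, the result equals $\Psi$ on one open set and $-\Psi$ on another, and the two sets cover the cube. So two known functions produce $k^d$ unknown bits.

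The matching upper bound has to deal with all open covers, which cannot be discretized. We never describe the cover. The graph of $\eta$ stays near the graphs of $M$ shallow networks, and by continuity each region away from those graphs lies entirely above it or entirely below it. One bit per region determines $\eta$ approximately, and the regions can be counted with the cutting lemma of discrete geometry.

\subsection{Main Contributions}
\begin{itemize}
\item We find the entropy of locally Barron functions (Theorem~\ref{thm:entropy}) and, up to logarithms, the size of the networks of logarithmic depth that approximate them (Theorem~\ref{thm:approx}). Both grow like $\eps^{-\kappa d}$, where $\kappa\in\{2,\frac32,1,\frac12\}$ depends on the notion of Barron function.
\item We determine the minimax excess risk up to constants, for every $d\ge2$, $M\ge2$ and $\alpha\ge0$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds for all classifiers, and the upper bound is attained by a ReLU network.
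\item We identify conditions on the cover that restore dimension-free exponents. An overlap of width $\lambda$ limits the cost of the cover to $O(\lambda^{-d})$ bits (Theorem~\ref{thm:overlap}). Convexity limits it to $O(\log n)$ bits, while star-shaped sets remove only one dimension (Theorem~\ref{thm:convex}). Even for two convex sets, $2^{d-1}$ observations may not suffice (Proposition~\ref{prop:cube}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:background} contains the definitions. Section~\ref{sec:review} discusses earlier work and states the published results that we use. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Basic setup}
Throughout, $d\ge2$, $n\ge2$ and $\Omega=[0,1]^d$. We observe $n$ independent copies $(X_j,Y_j)$ of a pair $(X,Y)\in\Omega\times\{0,1\}$ with law $P$, marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. The \emph{plug-in classifier} of a function $f$ is $\one\{f\ge1/2\}$. The Bayes classifier $g^*$ is the plug-in classifier of $\eta$. A classifier $\widehat g$ built from the sample has excess risk
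\[
\mathcal E_P(\widehat g)=P(\widehat g(X)\ne Y)-L^*=2E\bigl[\,|\eta(X)-\tfrac12|\,\one\{\widehat g(X)\ne g^*(X)\}\bigr],
\]
where the expectation includes the sample. For a set $\Sigma$ of distributions, put $\cR_n(\Sigma)=\inf_{\widehat g}\sup_{P\in\Sigma}\mathcal E_P(\widehat g)$. The margin condition with parameters $\alpha\in[0,\infty)$ and $C_0>0$ is
\begin{equation}\label{eq:margin}
P_X\bigl(0<|\eta-\tfrac12|\le t\bigr)\le C_0t^\alpha\qquad\text{for all }t>0.
\end{equation}
We abbreviate
\[
r_n(\rho)=n^{-\frac{1+\alpha}{2+\alpha+\rho}},\qquad \bar r_n=\Bigl(\frac{\log n}{n}\Bigr)^{\frac{1+\alpha}{4+\alpha}}.
\]
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,C_0$ and the parameters $M,C$ introduced below.

\subsection{Entropy}
For $Z\subset\Omega$ write $\norm f_Z=\sup_Z|f|$. Let $H(\eps,\cH,Z)$ be the logarithm of the least number of closed $\norm\cdot_Z$-balls of radius $\eps$ that cover a function class $\cH$, and let
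\[
H_n(\eps,\cH)=\sup_{|Z|\le n}H(\eps,\cH,Z)\le H(\eps,\cH,\Omega).
\]
We will use a standard consequence of Sauer's lemma. For affine functions $\ell_1,\dots,\ell_q$ on $\R^p$,
\begin{equation}\label{eq:sauer}
\#\bigl\{(\one\{\ell_j(z)>0\})_{j\le q}:z\in\R^p\bigr\}\le(q+1)^p.
\end{equation}

\subsection{Neural Network Class}
Let $\sigma(t)=\max\{t,0\}$. We denote by $\cN_m$ the shallow networks
\begin{equation}\label{eq:net}
g(x)=a_0+\sum_{j=1}^ma_j\,\sigma(w_j\cdot x+b_j).
\end{equation}
Their \emph{weights} are the numbers $a_j,b_j$ and the coordinates of the $w_j$. Neuron $j$ is \emph{active} at $x$ if $w_j\cdot x+b_j>0$. We put $V(g)=\sum_{j\ge1}|a_j|\norm{w_j}_1$. A deep ReLU network alternates affine maps with coordinatewise applications of $\sigma$.

\subsection{Barron-type spaces}
A \emph{patch} is a nonempty relatively open subset of $\Omega$. We consider four local models and attach a number $\kappa$ to each.

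\begin{definition}\label{def:models}
Let $U$ be a patch and $C\ge1$.
\begin{enumerate}
\item \emph{Barron approximation space} \cite{CPV23,KSH23}, $\kappa=2$. A function $f$ is in $\BA_C(U)$ if for every $m\ge1$ some $g\in\cN_m$ satisfies $\norm{f-g}_U\le\sqrt d\,Cm^{-1/2}$ and has all weights bounded in absolute value by
\begin{equation}\label{eq:weights}
\sqrt C\Bigl(5+\inf_{x_0\in U}\bigl[\norm{x_0}_1+\vartheta(U,x_0)\bigr]\Bigr),\qquad
\vartheta(U,x_0)=\sup_{\xi\ne0}\frac{\norm\xi_\infty}{\sup_{x\in U}|\xi\cdot(x-x_0)|}.
\end{equation}
\item \emph{Uniformly bounded weights}, $\kappa=3/2$. The class $\BAo_C(U)$ is defined in the same way, with $5\sqrt C$ in place of \eqref{eq:weights}.
\item \emph{Classical Barron class}, $\kappa=1$. The class $\cB_C(U)$ consists of the restrictions to $U$ of the real functions on $\Omega$ of the form
\[
a_0+\int_{\R^d}(e^{i\xi\cdot x}-1)F(\xi)\,d\xi,\qquad |a_0|\le C,\quad\int\norm\xi_1|F(\xi)|\,d\xi\le C.
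\]
\item \emph{Variation space}, $\kappa=1/2$. The class $\cV_C(U)$ consists of the restrictions to $U$ of uniform limits on $\Omega$ of networks \eqref{eq:net} of any width with $\norm{w_j}_1=1$, $|b_j|\le1$, $|a_0|\le C$ and $\sum_{j\ge1}|a_j|\le C$.
\end{enumerate}
\end{definition}

The letter $\cX$ stands for any of $\BA,\BAo,\cB,\cV$. All functions in these classes are continuous. For $\BA$ this holds because they are uniform limits of networks.

The bound \eqref{eq:weights} grows as the patch becomes thin, and this is the only essential difference between the first two models. Indeed, the slab $\{x\in\Omega:|\xi\cdot(x-x_0)|\le a\}$ has volume at most $2a/\norm\xi_\infty$. So a patch of volume at least $1/2$ has $\vartheta\le4$, and for such a patch
\begin{equation}\label{eq:fat}
\BAo_C(U)\subset\BA_C(U)\subset\BAo_{C'}(U),\qquad C'=C(d+9)^2/25.
\end{equation}

\section{Review of existing works}\label{sec:review}

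\subsection{Results on plug-in classifiers}
Audibert and Tsybakov \cite{AT07} associated the rate $r_n(\rho)$ with classes of regression functions of uniform entropy $\eps^{-\rho}$. They gave a matching lower bound for H\"older classes, where $\rho=d/\beta$. Our problem is to find $\rho$ for locally Barron functions. The class of \cite{KSH23} turns out not to be totally bounded in the uniform norm, so we need an upper bound in terms of $H_n$. Its proof combines known devices: an empirical cover on a split sample \cite{BK96}, generalization from approximate interpolation \cite{AB00}, and pairwise tests of Scheff\'e type \cite{DL01}.

The statements of \cite{KSH23} that concern us are Assumption~4.2 (the model), Lemma~4.2 (approximation with a constant that does not depend on the cover), and Theorems~4.6 and~4.7 (the upper and lower bounds).

\subsection{Results on Barron-type spaces}
For global Barron-type balls the entropy exponents stay bounded as $d$ grows. For example, the exponent of $\cV_C(\Omega)$ in $L^2$ is $2d/(d+3)$ \cite{SX21}. Minimax rates have been studied for regression with spectral Barron functions \cite{MY26} and for decision boundaries that are graphs of Barron functions \cite{PV21,GP25}. The locally Barron boundaries of \cite{CPV23} use covers by rectangles. E and Wojtowytsch \cite{EW20} showed by an example on a nonconvex domain that a locally Barron function need not be Barron. That example is qualitative, and we know of no earlier determination of the entropy or the minimax risk when the cover is unknown.

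We use two approximation theorems and a capacity bound.
\begin{itemize}
\item[(A1)] \cite[Proposition~2.2]{CPV23} For $f\in\cB_C(\Omega)$ and $m\ge1$ there is $g\in\cN_m$ with $\norm{f-g}_\Omega\lesssim m^{-1/2}$.
\item[(A2)] \cite[Theorem~3]{Sie23} For $f\in\cV_C(\Omega)$ and $m\ge1$ there is $g\in\cN_m$ with all weights $O(1)$, $V(g)\lesssim1$ and $\norm{f-g}_\Omega\lesssim m^{-(d+3)/(2d)}$.
\item[(A3)] \cite{BHLM19} A ReLU architecture with $W$ weights and $L$ layers has VC dimension $O(WL\log W)$.
\end{itemize}

\subsection{Results from geometry}
We need the weighted form of the cutting lemma.

\begin{lemma}[\cite{CF90,Mat91}]\label{lem:cut}
Let finitely many hyperplanes in $\R^d$ carry positive masses with sum $w$, and let $r\ge1$. Then $\R^d$ is a union of $O(r^d)$ closed full-dimensional convex polyhedra, each with $O(1)$ facets, such that the hyperplanes meeting the interior of any one polyhedron have total mass at most $w/r$.
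\end{lemma}

We apply it to obtain cells that both have small diameter and are crossed by few hyperplanes. The idea of combining these two properties comes from work on zonoids \cite{Mat96,Sie23}. Counting regions after a local approximation is close to the coarse nodal count of Buhovsky et al.\ \cite{BPPPSS22}. They show that a function of bounded $W^{k,p}$ norm, $k>d/p$, has $O(\eps^{-d/k})$ nodal domains of depth $\eps$. The functions considered here need not have two weak derivatives, and the cutting lemma takes the place of the Sobolev embedding. Finally, Hoffman \cite{Hof69} showed that a finite convex cover of a polytope can be shrunk to a cover by polytopes; see also \cite{HJ80,LS09}. Lemma~\ref{lem:shrink} is the version of this fact that we need.

\section{Main Results}\label{sec:main}

Fix an integer $M\ge2$ and a number $C\ge1$. Let $\cL(\cX)$ be the class of functions $\eta:\Omega\to[\frac14,\frac34]$ for which there are patches $U_1,\dots,U_M$ covering $\Omega$ with $\eta|_{U_i}\in\cX_C(U_i)$ for all $i$.

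\begin{assumption}[Assumptions on Distribution]\label{ass}
The distribution $P$ satisfies \eqref{eq:margin}, and its regression function has a version in $\cL(\cX)$.
\end{assumption}

Let $\Sigma(\cX)$ be the set of these distributions. The set $\Sigma(\BA)$ is the model of \cite[Assumption~4.2]{KSH23} with the domain and the constants fixed. Leaving them free only enlarges the model, so our lower bound still applies. The patches of \cite{KSH23} are open in $\R^d$, which makes no difference to the rate (Remark~\ref{rem:open}).

\subsection{Excess risk bound from entropy}
The first result is a tool that makes no use of Barron structure.

\begin{proposition}\label{prop:oracle}
Let $\cH$ be a class of continuous functions $\Omega\to[0,1]$, and let $0<\eps\le1/2$. There is an estimator $\widehat\eta$ with values in a countable subset of $\cH$ that has the following property. If $P$ satisfies \eqref{eq:margin} and $\eta\in\cH$, then every estimator $\widetilde\eta$ with $\norm{\widetilde\eta-\widehat\eta}_\Omega\le\eps$ satisfies
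\[
\mathcal E_P\bigl(\one\{\widetilde\eta\ge\tfrac12\}\bigr)\lesssim\eps^{1+\alpha}+\frac{H_n(\eps,\cH)}{n\eps}.
\]
\end{proposition}

\subsection{Entropy and Approximation of Locally Barron Functions}

\begin{theorem}\label{thm:entropy}
For $0<\eps\le1/2$,
\begin{align*}
H(\eps,\cL(\cX),\Omega)&\lesssim\eps^{-\kappa d}\qquad\text{for }\cX\in\{\BAo,\cB,\cV\},\\
H_n(\eps,\cL(\BA))&\lesssim\eps^{-2d}+\eps^{-2}\log(n/\eps).
\end{align*}
Conversely, in all four models, $H_n(\eps,\cL(\cX))\gtrsim\eps^{-\kappa d}$ for small $\eps$ and $n\ge\eps^{-\kappa d}$.
\end{theorem}

\begin{theorem}\label{thm:approx}
For $0<\eps\le1/2$, every $\eta\in\cL(\cX)$ is uniformly within $\eps$ of a ReLU network with $O(\eps^{-\kappa d})$ nonzero weights and $O(\log(1/\eps))$ layers. Conversely, for small $\eps$, an architecture with $W$ weights and $L$ layers that approximates every member of $\cL(\cX)$ uniformly within $\eps$ satisfies $WL\log W\gtrsim\eps^{-\kappa d}$.
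\end{theorem}

In particular, networks of fixed depth have no dimension-free approximation rate with a constant independent of the cover.

\subsection{Classification Error Bounds}

\begin{theorem}\label{thm:upper}
In each of the four models there is a data-dependent ReLU network $\widehat f_n$, with $O(n^{\kappa d/(2+\alpha+\kappa d)})$ nonzero weights and $O(\log n)$ layers, such that
\[
\sup_{P\in\Sigma(\cX)}\mathcal E_P\bigl(\one\{\widehat f_n\ge\tfrac12\}\bigr)\lesssim n^{-\frac{1+\alpha}{2+\alpha+\kappa d}}.
\]
\end{theorem}

The network is selected by pairwise tests. We make no claim of computational efficiency.

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $M\ge2$, $C\ge1$, $C_0>0$ and $\alpha\ge0$, and in each of the four models,
\[
\cR_n(\Sigma(\cX))\gtrsim n^{-\frac{1+\alpha}{2+\alpha+\kappa d}}.
\]
Hence $\cR_n(\Sigma(\cX))\asymp r_n(\kappa d)$.
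\end{theorem}

For $\cX=\BA$ this is \eqref{eq:intro}. The lower bound holds even if the learner is told $P_X$ and the two functions that are glued together. For $\BAo$, $\cB$ and $\cV$, the hard distributions have a density bounded by $4^d$, and both patches are connected and have volume at least $1-2^{-d}$. By \eqref{eq:fat}, the model of \cite{KSH23} restricted to patches of volume at least $1/2$ therefore has minimax risk of order $r_n(3d/2)$. Excluding thin patches changes the exponent but does not remove the curse.

\subsection{Covers with Additional Structure}
A cover has \emph{overlap} $\lambda$ if every subset of $\Omega$ of $\ell_\infty$-diameter at most $\lambda$ lies in one patch. Let $\Sigma_\lambda(\cX)$ be the part of $\Sigma(\cX)$ for which the cover can be chosen with overlap $\lambda$.

\begin{theorem}\label{thm:overlap}
Let $0<\lambda\le1/3$ and $s_n(\lambda)=\min\bigl\{(n\lambda^d)^{-\frac{1+\alpha}{2+\alpha}},\,r_n(\kappa d)\bigr\}$. For $\cX\in\{\BAo,\cB,\cV\}$, with constants independent of $\lambda$,
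\[
s_n(\lambda)\lesssim\cR_n(\Sigma_\lambda(\cX))\lesssim s_n(\lambda)+\bar r_n.
\]
For $\cX=\BA$, the upper bound holds with $\kappa=2$ and the lower bound with $\kappa=3/2$.
\end{theorem}

The two sides of the display match if $\kappa d>2$ and $\lambda^{-d}\ge n^{2/(4+\alpha)}\log n$. The theorem also shows which hypothesis the rate of \cite{KSH23} needs. If $3d/2>4+2\alpha$, then
\[
\cR_n(\Sigma_{\lambda_n}(\BA))=O\bigl(n^{-\frac{1+\alpha}{3(2+\alpha)}}\bigr)
\quad\Longleftrightarrow\quad \liminf_{n\to\infty}\lambda_n\,n^{\frac2{3d}}>0.
\]
Every open cover of $\Omega$ has some positive overlap, so each single distribution is eventually learned at a dimension-free rate. Theorem~\ref{thm:lower} is thus consistent with the upper bound of \cite{KSH23} if the constant there may depend on the cover. Theorem~\ref{thm:overlap} measures that dependence.

One can also restrict the shape of the patches and leave the overlap free. Define $\Sigma_{\rm conv}(\cX)$ and $\Sigma_{\rm star}(\cX)$ by requiring all patches to be convex, respectively star-shaped.

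\begin{theorem}\label{thm:convex}
\emph{(a)} In each of the four models, $\cR_n(\Sigma_{\rm conv}(\cX))\lesssim\bar r_n$.

\emph{(b)} For $d\ge3$, we have $r_n(d-1)\lesssim\cR_n(\Sigma_{\rm star}(\cB))\lesssim r_n(d-1)\log n$.
\end{theorem}

Part (a) holds although convex sets have infinite VC dimension. Its constant cannot be polynomial in $d$ and $C$, as the last result shows.

\begin{proposition}\label{prop:cube}
There is an absolute constant $K$ with the following property. Let $n\le2^{d-1}$. For every classifier there is a distribution with excess risk at least $1/16$ such that $|\eta(X)-\frac12|\ge\frac18$ almost surely and $\eta$ belongs to $\cB_{Kd^2}$ on each of two convex patches covering $\Omega$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}}
Put $l=\lfloor n/2\rfloor$, $H=H_n(\eps,\cH)$, $\delta=4\eps$ and $Z=\{X_1,\dots,X_l\}$. Fix a sequence that is dense in $\cH$ for $\norm\cdot_\Omega$. Go through the sequence, and keep a function if its $\norm\cdot_Z$-distance to all functions kept earlier exceeds $2\eps$. The resulting set $\cG$ has at most $e^H$ elements, and every member of $\cH$ is within $2\eps$ of $\cG$ on $Z$. For $f,g\in\cG$ let
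\[
s_{fg}=\operatorname{sign}(f-g)\,\one\{|f-g|>4\delta\},\qquad
T(f,g)=\sum_{j=l+1}^{2l}\Bigl(Y_j-\frac{f(X_j)+g(X_j)}2\Bigr)s_{fg}(X_j).
\]
Note that $T(f,g)=-T(g,f)$. Let $\widehat\eta$ be the first maximizer over $\cG$ of $f\mapsto\min_{g\in\cG}T(f,g)$.

\medskip\noindent\textbf{Step 1: the set $\cG$ contains a good function.}
Let $f^*$ be the first member of $\cG$ with $\norm{f^*-\eta}_Z\le2\eps$. Put $B=\{|f^*-\eta|>\delta\}$ and $\beta=P_X(B)$. We claim that
\begin{equation}\label{eq:beta}
E\beta\le2H/l.
\end{equation}
Draw independent points $X_1',\dots,X_l'$ from $P_X$, and let $S=\#\{j:X_j'\in B\}$, so that $ES=l\,E\beta$. Condition on the unordered pairs $\{X_j,X_j'\}$, $j\le l$. The orders within the pairs are then independent and uniform.

Take an $\eps$-cover of $\cH$ on these points with at most $e^H$ centers. For a center $c$, let $B_c$ be the set of those points at which $|c-\eta|>3\eps$, and let $q_c$ be the number of pairs that meet $B_c$. The conditional probability that $B_c\cap Z=\emptyset$ is at most $2^{-q_c}$. If $c$ is within $\eps$ of $f^*$, then $B_c\cap Z=\emptyset$ and $q_c\ge S$. Hence $E2^S\le e^H$, and Jensen's inequality gives \eqref{eq:beta}.

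\medskip\noindent\textbf{Step 2: the tests.}
Condition on $X_1,\dots,X_l$. For $g\in\cG$ put
\[
D(g)=\int|f^*-g|\,\one\{|f^*-g|>4\delta\}\,dP_X.
\]
Then $P_X(s_{f^*g}\ne0)\le D(g)/(4\delta)$. A summand $\zeta$ of $T(f^*,g)$ therefore satisfies $|\zeta|\le1$, $E\zeta^2\le D(g)/(4\delta)$ and
\[
E\zeta=\frac{D(g)}2+\int(\eta-f^*)s_{f^*g}\,dP_X\ge\frac{D(g)}4-\beta.
\]
Let $\theta=\delta/2\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $Ee^{-\theta\zeta}\le\exp(\theta\beta-\theta D(g)/8)$. So the variable
\[
G=\max_{g\in\cG}\{lD(g)/8-T(f^*,g)\}
\]
satisfies $Ee^{\theta G}\le e^{H+\theta l\beta}$, and $EG\le l\beta+H/\theta$. By the definition of $\widehat\eta$, we have $T(\widehat\eta,f^*)\ge\min_gT(f^*,g)\ge-G$. Hence $lD(\widehat\eta)/8\le G+T(f^*,\widehat\eta)\le2G$. Removing the conditioning and using \eqref{eq:beta}, we get $ED(\widehat\eta)\lesssim H/(n\eps)$.

\medskip\noindent\textbf{Step 3: the excess risk.}
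Suppose that the plug-in classifier of $\widetilde\eta$ differs from $g^*$ at a point $x\notin B$. Then
\[
u:=|\eta(x)-\tfrac12|\le|\widetilde\eta(x)-\eta(x)|\le|\widehat\eta(x)-f^*(x)|+2\delta.
\]
If $u>6\delta$, it follows that $|\widehat\eta(x)-f^*(x)|>4\delta$ and $u\le\frac32|\widehat\eta(x)-f^*(x)|$. By \eqref{eq:margin}, the excess risk is at most $E\beta+2C_0(6\delta)^{1+\alpha}+3ED(\widehat\eta)$. This proves the proposition.\qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:entropy}}
It suffices to bound the entropy at a constant multiple of $\eps$. Let $\Gamma=\eps\Z\cap[-1,2]$.

An \emph{atlas} of size $N$ consists of convex sets $\Delta_1,\dots,\Delta_N$ with union $\Omega$, called cells, and affine functions $\ell_{\nu i}$ for $\nu\le N$ and $i\le M$. A function $\eta$ \emph{follows} the atlas if
\[
\min_{i\le M}|\eta(x)-\ell_{\nu i}(x)|\le\eps\qquad\text{for all $\nu$ and all }x\in\Delta_\nu.
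\]
Let $\nu(x)$ be the index of the first cell containing $x$. Call a pair $(x,t)$ \emph{free} if $|t-\ell_{\nu(x)i}(x)|>\eps$ for every $i$. Two free pairs are \emph{equivalent} if they have the same index $\nu(x)$ and the same $M$ signs of $t-\ell_{\nu(x)i}(x)$. The \emph{trace} of the atlas on $Z\subset\Omega$ is the set of free pairs in $Z\times\Gamma$, together with this equivalence relation.

The next lemma replaces any description of the cover.

\begin{lemma}\label{lem:bits}
The continuous functions $\Omega\to[0,1]$ that follow some atlas of size at most $N$ with a given trace on $Z$ are covered by $2^{2^MN}$ balls of radius $(3M+1)\eps$ for $\norm\cdot_Z$.
\end{lemma}

\begin{proof}
There are at most $2^MN$ equivalence classes. Suppose that $\eta$ follows an atlas with the given trace. Each class lies in a set of the form
\[
\{(x,t):x\in\Delta_\nu,\ s_i(t-\ell_{\nu i}(x))>\eps\text{ for all }i\},\qquad s\in\{\pm1\}^M.
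\]
This set is convex, and the continuous function $t-\eta(x)$ has no zero on it. So $t-\eta(x)$ has a constant nonzero sign on each class. Record these signs.

Suppose that $\eta$ and $\eta'$ have the same record, and let $x\in Z$. If $t\in\Gamma$ lies in the closed interval between $\eta(x)$ and $\eta'(x)$, then $(x,t)$ is not free. At most $3M$ values $t\in\Gamma$ give a pair $(x,t)$ that is not free. Hence $|\eta(x)-\eta'(x)|\le(3M+1)\eps$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $g_1,\dots,g_M\in\cN_m$, $V=\sum_iV(g_i)$ and $\eps>0$. Then $\Omega$ is a union of
\[
N\lesssim\min\{m^d,\ (1+V/\eps)^{d/2}\}
\]
closed polytopes, each defined by $O(1)$ affine inequalities, on each of which every $g_i$ is within $\eps$ of an affine function.
\end{lemma}

\begin{proof}
Ignore constant neurons, and assume $V>0$. A neuron is affine on a full-dimensional convex cell unless its hyperplane $\{w_j\cdot x+b_j=0\}$ meets the interior of the cell. Lemma~\ref{lem:cut} with equal masses and $r=2Mm$ gives cells whose interiors meet none of these hyperplanes. This proves the first bound.

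For the second, let $r=\lceil\sqrt{V/\eps}\,\rceil$. Give the hyperplane of each neuron the mass $|a_j|\norm{w_j}_1/V$. Add the grid hyperplanes $\{x_i=p/r\}$, for $i\le d$ and $p=0,\dots,r$, with mass $1/r$ each. The total mass is at most $1+2d$. Lemma~\ref{lem:cut} gives $O(r^d)$ cells, each crossed by mass at most $1/(2r)$. No grid hyperplane crosses a cell, so the intersection of a cell with $\Omega$ has $\ell_\infty$-diameter at most $1/r$. On this intersection, replace each crossing neuron by its value at one point. The resulting functions are affine, and the error is at most $\frac V{2r}\cdot\frac1r\le\eps$.
\end{proof}

The \emph{pattern} of a network $g\in\cN_m$ on $Z$ records which neurons are active at each $x\in Z$, and which of the inequalities $g(x)>t+\eps$ and $g(x)<t-\eps$ hold at each $(x,t)\in Z\times\Gamma$.

\begin{lemma}\label{lem:pattern}
If $|Z|\le n$, the networks in $\cN_m$ have at most $\exp(O(m\log(n/\eps)))$ patterns on $Z$. If $g$ and $g'$ have the same pattern, $x\in Z$ and $g(x)\in[-1,2]$, then $|g(x)-g'(x)|\le2\eps$.
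\end{lemma}

\begin{proof}
By \eqref{eq:sauer}, there are at most $(n+1)^{(d+1)m}$ possibilities for the activations. Once they are fixed, each value $g(x)$, $x\in Z$, is a fixed linear function of the $p=1+(d+1)m$ coordinates of $(a_0,(a_jw_j,a_jb_j)_j)$. By \eqref{eq:sauer} again, the inequalities have at most $(2n|\Gamma|+1)^p$ outcomes. For the last claim, choose $t\in\Gamma$ with $|g(x)-t|\le\eps$. Then also $|g'(x)-t|\le\eps$.
\end{proof}

Now let $\eta\in\cL(\cX)$, with patches $U_1,\dots,U_M$. The patches are open, so $\eta$ is continuous.

\medskip\noindent\textbf{The model $\BA$.}
Take $m=\lceil dC^2\eps^{-2}\rceil$ and $g_i\in\cN_m$ with $\norm{\eta-g_i}_{U_i}\le\eps$. Partition $\Omega$ according to which of the $Mm$ neurons are active. The parts are convex, there are at most $N=(Mm+1)^d$ of them by \eqref{eq:sauer}, and each $g_i$ is affine on each part. This defines an atlas that $\eta$ follows. Its trace on $Z$ is determined by the patterns of $g_1,\dots,g_M$. Lemmas~\ref{lem:bits} and~\ref{lem:pattern} give
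\[
H_n((3M+1)\eps,\cL(\BA))\lesssim N+m\log(n/\eps)\lesssim\eps^{-2d}+\eps^{-2}\log(n/\eps).
\]

\medskip\noindent\textbf{The models $\BAo$ and $\cV$.}
By the definition of $\BAo$, or by (A2), there are $g_i\in\cN_m$ with all weights $O(1)$ and $\norm{\eta-g_i}_{U_i}\le\eps/3$. With $V=\sum_iV(g_i)$, we can take
\[
m\asymp\eps^{-2},\ V\lesssim\eps^{-2}\ \text{ for }\BAo,\qquad\quad m\asymp\eps^{-2d/(d+3)},\ V\lesssim1\ \text{ for }\cV.
\]
Round all weights toward zero to multiples of $c\eps/m$. For a small constant $c$, this changes each $g_i$ by at most $\eps/3$ on $\Omega$, and it does not increase $V$. There are $\exp(O(m\log(1/\eps)))$ rounded tuples.

For each tuple fix one atlas, given by Lemma~\ref{lem:affine} with accuracy $\eps/3$. Its size is $O(\eps^{-3d/2})$ for $\BAo$ and $O(\eps^{-d/2})$ for $\cV$. The function $\eta$ follows one of these atlases. Lemma~\ref{lem:bits} with $Z=\Omega$ gives
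\[
H((3M+1)\eps,\cL(\cX),\Omega)\lesssim\eps^{-\kappa d}+m\log(1/\eps)\lesssim\eps^{-\kappa d},
\]
because $2<3d/2$ and $2d/(d+3)<d/2$ for $d\ge2$.

\medskip\noindent\textbf{The model $\cB$.}
Members of $\cB_C(\Omega)$ are $C$-Lipschitz for the $\ell_\infty$ norm. Thus $\eta$ is locally $C$-Lipschitz, and hence $C$-Lipschitz on the convex set $\Omega$. Bounded $C$-Lipschitz functions on $\Omega$ have uniform entropy $O(\eps^{-d})$ \cite{KT59}.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:approx}}
The function $\eta$ follows an atlas of size $N\lesssim\eps^{-\kappa d}$ whose cells are closed polytopes defined by $O(1)$ inequalities. For $\cB$, use a grid of cubes and constant functions. For the other models, apply Lemma~\ref{lem:affine} to the networks chosen above.

For $\nu\le N$ and $s\in\{\pm1\}^M$, the convex set
\[
R=\{(x,t):x\in\Delta_\nu,\ t\le1,\ s_i(t-\ell_{\nu i}(x))\ge2\eps\text{ for all }i\}
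\]
misses the graph of $\eta$. Keep the nonempty sets $R$ that lie below the graph. For such an $R$, let $u_R$ be the minimum of $1$ and the functions $\ell_{\nu i}-2\eps$ with $s_i=-1$. The projection of $R$ to $\Omega$ is
\[
D_R=\{x\in\Delta_\nu:\ell_{\nu i}(x)+2\eps\le u_R(x)\text{ whenever }s_i=1\},
\]
which is defined by $O(1)$ affine inequalities $q_j\le0$. For $x\in D_R$ we have $(x,u_R(x))\in R$, so $u_R(x)<\eta(x)$. Hence $\sum_j\sigma(q_j)$ is bounded away from zero on the compact set $\{x\in\Omega:u_R(x)\ge\eta(x)\}$. For large $\Lambda$, the function
\[
f_R=u_R-\Lambda\sum_j\sigma(q_j)
\]
therefore satisfies $f_R\le\eta$ on $\Omega$ and $f_R=u_R$ on $D_R$.

Let $x\in\Delta_\nu$. The interval $[\eta(x)-(4M+1)\eps,\eta(x))$ is not covered by $M$ intervals of length $4\eps$. It therefore contains a number $t$ such that $(x,t)$ lies in a kept set $R$, and then $f_R(x)\ge t$. So $\max_Rf_R$ is within $(4M+1)\eps$ of $\eta$. Each $f_R$ is a ReLU network of size $O(1)$. A binary tree of maxima computes $\max_Rf_R$ with $O(N)$ nonzero weights and $O(\log(2N))$ layers. It remains to rescale $\eps$.\qed

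\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\eps=\frac12n^{-1/(2+\alpha+\kappa d)}$. Since $d\ge2$, Theorem~\ref{thm:entropy} gives $H_n(\eps,\cL(\cX))\lesssim\eps^{-\kappa d}$ in all four models. Let $\widehat\eta$ be the estimator of Proposition~\ref{prop:oracle} for $\cH=\cL(\cX)$. For each of its countably many values, fix a network within $\eps$ of it by Theorem~\ref{thm:approx}. This defines $\widehat f_n$. Its excess risk is $O(\eps^{1+\alpha}+\eps^{-\kappa d-1}/n)=O(r_n(\kappa d))$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Say that $\cH$ \emph{shatters $N$ sets at height $h$} if there are disjoint nonempty Borel sets $A_0,\dots,A_N\subset\Omega$ with the following property. For every $\tau\in\{\pm1\}^N$, some $\eta_\tau\in\cH$ equals $\frac12$ on $A_0$ and $\frac12+\tau_vh$ on $A_v$ for $v=1,\dots,N$. The first lemma is the usual Assouad argument, as in \cite{AT07}.

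\begin{lemma}\label{lem:assouad}
Suppose that a class $\cH$ of regression functions shatters $N$ sets at height $h\le1/4$, and that $nh^{2+\alpha}\le N/32$. Then the minimax excess risk over the distributions with $\eta\in\cH$ that satisfy \eqref{eq:margin} is at least $\frac12\min\{1,C_0\}h^{1+\alpha}$.
\end{lemma}

\begin{proof}
Let $p=\min\{1,C_0\}h^\alpha$. Let $P_X$ give mass $p/N$ to each of $A_1,\dots,A_N$ and mass $1-p$ to $A_0$. Then \eqref{eq:margin} holds for every $\eta_\tau$. If $\tau$ and $\tau'$ differ only in coordinate $v$, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac{np}N\,2h\log\frac{1+2h}{1-2h}\le\frac{16nph^2}N\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So at each $x\in A_v$, any classifier disagrees with the Bayes classifier with probability at least $1/4$, on average over $\tau$. The average excess risk is at least $2hp/4$.
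\end{proof}

Fix a smooth, even, $1$-periodic function $\psi:\R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ on $[\frac38,\frac58]$. For an integer $k\ge1$ and $v\in\{0,\dots,k-1\}^d$, put
\[
\Psi_k(x)=\prod_{i=1}^d\psi(kx_i),\qquad K_v=\frac{v+[\frac14,\frac34]^d}k,\qquad Q_v=\frac{v+[\frac38,\frac58]^d}k.
\]
On $\Omega$, the function $\Psi_k$ vanishes outside the disjoint cubes $K_v$ and equals $1$ on each $Q_v$.

\begin{lemma}\label{lem:bump}
There is $A=A(d)\ge1$ such that, for all $k,m\ge1$, some $g\in\cN_m$ satisfies
\[
\norm{\Psi_k-g}_\Omega\le A\sqrt{k/m},\qquad|a_0|\le A,\qquad |a_j|\le Ak^2/m,\quad\norm{w_j}_1=1,\quad|b_j|\le1\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
Write $\Psi_k(x)=\sum_{\xi\in\Z^d}c_\xi\cos(2\pi k\,\xi\cdot x)$. The coefficients do not depend on $k$ and decay faster than any power of $\norm\xi_1$. Let $J\ge1$. Discarding the terms with $\norm\xi_1>J^{1/(d+1)}$ costs $O(1/J)$.

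In the remaining terms with $\xi\ne0$, replace $\cos(2\pi t)$ by its piecewise linear interpolant with knots $J^{-1}\Z$. This costs $O(J^{-2})$. The interpolant has slopes $O(1)$, and its slope changes by $O(1/J)$ at each knot. On $\Omega$, the variable $t=k\,\xi\cdot x$ satisfies $|t|\le k\norm\xi_1$. On this interval the interpolant is an $O(1)$ constant plus a combination of $O(k\norm\xi_1J)$ functions $\sigma(t-t_j)$, where $|t_j|\le k\norm\xi_1$, and the absolute coefficients sum to $O(k\norm\xi_1)$. Normalizing to $w=\xi/\norm\xi_1$ gives $|b|\le1$ and multiplies the coefficients by $k\norm\xi_1$.

Now sum over $\xi$. For some $A_1=A_1(d)\ge1$, we obtain a network with at most $A_1kJ^2$ neurons, error at most $A_1/J$, $|a_0|\le A_1$ and $\sum_{j\ge1}|a_j|\le A_1k^2$.

If $m\ge2A_1k$, take $J=\sqrt{m/(2A_1k)}$, and split neuron $j$ into $\lceil|a_j|m/(2A_1k^2)\rceil$ equal copies. This gives at most $m/2+m/2$ neurons, each with coefficient at most $2A_1k^2/m$ in absolute value. If $m<2A_1k$, take $g=0$.
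\end{proof}

\begin{lemma}\label{lem:shatter}
There is $c_1=c_1(d)\in(0,\frac18]$ such that $\cL(\cX)$ shatters at least $k^d/2$ sets at height $h$ whenever $k\ge2$ and $0<h\le c_1k^{-1/\kappa}$. For $\cX\ne\BA$ this also holds for $k=1$, and covers with overlap $1/(3k)$ suffice.
\end{lemma}

\begin{proof}
The classes increase with $C$, and patches may be repeated, so we may take $C=1$ and $M=2$. We require $c_1\le1/(2A)$.

\medskip\noindent\textbf{Step 1: the local functions.}
We show that $\frac12\pm h\Psi_k\in\cX_1(\Omega)$ for $\cX\ne\BA$. Let $g$ be as in Lemma~\ref{lem:bump}.
\begin{itemize}
\item For $\cV$, we have $hk^2\le c_1$. The networks $\frac12\pm hg$ satisfy the constraints of Definition~\ref{def:models}, and they converge uniformly as $m\to\infty$.
\item For $\cB$, we have $hk\le c_1$. Let $\chi$ be a fixed smooth, compactly supported function equal to $1$ on $\Omega$. The Fourier transform of $\chi\Psi_k$ is $\sum_\xi c_\xi\widehat\chi(\cdot-2\pi k\xi)$, whose first absolute moment is $O(k)$. The claim follows for small $c_1$.
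\item For $\BAo$, we have $hk^{2/3}\le c_1$. If $m\le h^{-2}$, the constant $\frac12$ has error at most $h\le m^{-1/2}$. If $m>h^{-2}$, the network $\frac12\pm hg$ has error at most $Ah\sqrt{k/m}\le m^{-1/2}$. Its outer coefficients are at most $Ahk^2/m\le Ah^3k^2\le1$, and its other weights are at most $1$.
\end{itemize}

\noindent\textbf{Step 2: gluing.}
Given signs $\tau=(\tau_v)$, define
\begin{equation}\label{eq:glue}
\eta_\tau=\frac12+h\Psi_k\sum_v\tau_v\one_{K_v},\qquad U_\pm=\Omega\setminus\bigcup_{v:\,\tau_v=\mp1}K_v.
\end{equation}
The two patches cover $\Omega$, and $\eta_\tau=\frac12\pm h\Psi_k$ on $U_\pm$. By Step~1, $\eta_\tau\in\cL(\cX)$. So the $k^d$ cubes $Q_v$ are shattered, with $A_0=\Omega\setminus\bigcup_vK_v$. Distinct cubes $K_v$ are at $\ell_\infty$-distance at least $1/(2k)$. A set of diameter at most $1/(3k)$ thus meets at most one of them, and it lies in $U_+$ or in $U_-$.

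\medskip\noindent\textbf{Step 3: the model $\BA$.}
Here $h\sqrt k\le c_1$. Fix $0<s\le k^{-2}$, and let $f(x)=\frac12-h+2h\Psi_k(x/s)$. On $[0,s]^d$, the network $\frac12-h+2hg(x/s)$ approximates $f$ within $2Ah\sqrt{k/m}\le m^{-1/2}$. Its inner weights are at most $1/s$, its outer coefficients are at most $2Ahk^2\le1/s$, and its biases and constant term are at most $2$. For a patch $U\subset[0,s]^d$, taking $\xi=(1,0,\dots,0)$ in \eqref{eq:weights} shows that $\vartheta(U,x_0)\ge1/s$ for all $x_0\in U$. Hence $f\in\BA_1(U)$.

Fix $\tau_v=1$ for $v=(0,\dots,0)$, and let the other signs be arbitrary. Let $\eta_\tau$ equal $f$ on the cubes $sK_v$ with $\tau_v=1$, and $\frac12-h$ elsewhere. The patches
\[
U_1=(0,s)^d\setminus\bigcup_{\tau_v=-1}sK_v,\qquad U_2=\Omega\setminus\bigcup_{\tau_v=1}sK_v
\]
cover $\Omega$. We have $\eta_\tau=f$ on $U_1$, and $\eta_\tau$ is constant on $U_2$. So $\eta_\tau\in\cL(\BA)$. Let $A_0$ consist of one point of $sK_{(0,\dots,0)}$ at which $f=\frac12$. Then the remaining $k^d-1$ cubes $sQ_v$ are shattered.
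\end{proof}

Let $k\le n^{\kappa/(2+\alpha+\kappa d)}$ be an integer allowed in Lemma~\ref{lem:shatter}, and put $h=c_1(k^d/n)^{1/(2+\alpha)}$. Then $h\le c_1k^{-1/\kappa}$ and $nh^{2+\alpha}\le k^d/64$. Lemmas~\ref{lem:assouad} and~\ref{lem:shatter} give
\begin{equation}\label{eq:lowerk}
\cR_n(\Sigma(\cX))\gtrsim(k^d/n)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
The choice $k=\lfloor n^{\kappa/(2+\alpha+\kappa d)}\rfloor$ proves Theorem~\ref{thm:lower} for large $n$. The remaining values of $n$ follow because $\cR_n$ is nonincreasing. For the family \eqref{eq:glue}, we may take $P_X$ uniform on $A_0$ and on each $Q_v$, and its density is then at most $4^d$.\qed

\medskip
Lemma~\ref{lem:shatter} also gives the converse statements in Theorems~\ref{thm:entropy} and~\ref{thm:approx}. Take $h=2\eps$ and $k=\lfloor(c_1/h)^\kappa\rfloor$, and choose one point in each shattered set. There are $N\asymp\eps^{-\kappa d}$ such points, and $N\le\eps^{-\kappa d}$. On them, the $2^N$ functions $\eta_\tau$ are $4\eps$-separated, which gives the entropy bound. An architecture that approximates every $\eta_\tau$ within $\eps$ shatters these points at threshold $\frac12$, and (A3) applies.

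\begin{remark}\label{rem:open}
In Step~3, the set $U_1$ is open in $\R^d$, and $\Omega$ may be replaced by $(-1,2)^d$ in the definition of $U_2$. The upper bound for $\BA$ does not use the weight bound. So \eqref{eq:intro} also holds for covers by bounded open subsets of $\R^d$. Letting $s\to0$ in Step~3 shows that $\cL(\BA)$ is not equicontinuous, and hence not totally bounded.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:overlap}}
For the lower bound, take $k=\lfloor\min\{1/(3\lambda),\,n^{\kappa/(2+\alpha+\kappa d)}\}\rfloor$. The covers in \eqref{eq:glue} then have overlap $\lambda$, so \eqref{eq:lowerk} holds for $\Sigma_\lambda(\cX)$. Its right side is of order $s_n(\lambda)$. For $\BA$, use the inclusion $\BAo_C(U)\subset\BA_C(U)$.

The upper bound uses the following lemma.

\begin{lemma}\label{lem:select}
Let $\cH$ be a class of functions $\Omega\to[0,1]$, let $|Z|\le n$, and let $I$ be a set of maps $Z\to\{1,\dots,M\}$. Suppose that for each $\eta\in\cH$ there are $\iota\in I$ and $g_1,\dots,g_M\in\cN_m$ with $|\eta(x)-g_{\iota(x)}(x)|\le\eps\le\frac12$ on $Z$. Then
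\[
H(4\eps,\cH,Z)\le\log|I|+O(m\log(n/\eps)).
\]
\end{lemma}

\begin{proof}
Group the functions by $\iota$ and the patterns of $g_1,\dots,g_M$. By Lemma~\ref{lem:pattern}, two functions in one group differ by at most $4\eps$ on $Z$, and the number of groups is as claimed.
\end{proof}

By Definition~\ref{def:models}, (A1) and (A2), in all four models $\eta$ is within $\eps$ on each patch of a network with $m\lesssim\eps^{-2}$ neurons. So it suffices that $I$ contains, for each admissible cover, a map with $x\in U_{\iota(x)}$ for all $x\in Z$.

Partition $\Omega$ into $\lceil1/\lambda\rceil^d$ cubes of side at most $\lambda$. If the overlap is $\lambda$, each cube lies in a patch, and we can take for $I$ the maps that are constant on each cube. The regression functions of $\Sigma_\lambda(\cX)$ therefore have $H_n(\eps)\lesssim\lambda^{-d}+\eps^{-2}\log(n/\eps)$. Apply Proposition~\ref{prop:oracle} with
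\[
\eps=\max\bigl\{(n\lambda^d)^{-1/(2+\alpha)},\ (\log n/n)^{1/(4+\alpha)}\bigr\}.
\]
It gives the bound $O(\eps^{1+\alpha})$, which is trivially valid if $\eps>1/2$. Taking the minimum with the bound of Theorem~\ref{thm:upper} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{lemma}\label{lem:shrink}
If convex patches $U_1,\dots,U_M$ cover $\Omega$, there are sets $O_i\subset U_i$ covering $\Omega$ such that each $O_i$ is empty or is the intersection of $\Omega$ with the interior of a polytope with at most $6^d2^M$ vertices.
\end{lemma}

\begin{proof}
The set $S=\Omega\setminus\bigcup_{j\ge2}U_j$ is compact, and $\operatorname{conv}S\subset U_1$. For $x\in S$, let $F$ be the face of $\Omega$ that contains $x$ in its relative interior. Let $J$ be the set of $j\ge2$ such that $x$ lies in the closure of $U_j\cap F$. Call $(F,J)$ the type of $x$. There are at most $3^d2^{M}$ types.

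Suppose that $x,y\in S$ are distinct and have the same type. For small $t>0$, the point $z=x+t(x-y)$ lies in the relative interior of $F$ and outside $U_j$ for every $j\ge2$ not in $J$. Suppose that $z\in U_j$ for some $j\in J$. Then $z$ is an interior point of the convex set $U_j\cap F$ within the affine hull of $F$, and $y$ lies in the closure of this set. So the open segment from $y$ to $z$ lies in $U_j$. This segment contains $x$, contradicting $x\in S$. Hence $z\in S$, and $x$ is not an extreme point of $\operatorname{conv}S$.

It follows that $\operatorname{conv}S$ has at most $3^d2^M$ extreme points. For small $\delta>0$, the set
\[
O_1=\Omega\cap\bigl(\operatorname{conv}S+(-\delta,\delta)^d\bigr)
\]
lies in $U_1$ and has the required form. The sets $O_1,U_2,\dots,U_M$ are convex and relatively open, and they cover $\Omega$. Repeat the argument for each index in turn.
\end{proof}

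\noindent\textbf{Part (a).}
Let $\iota(x)$ be the first $i$ with $x\in O_i$. Each $O_i$ is cut out of $\Omega$ by $O(1)$ open half-spaces. By \eqref{eq:sauer}, these maps $\iota$ have $n^{O(1)}$ restrictions to a set of at most $n$ points. Lemma~\ref{lem:select} gives $H_n(\eps)\lesssim\eps^{-2}\log(n/\eps)$. Apply Proposition~\ref{prop:oracle} with $\eps=\frac12(\log n/n)^{1/(4+\alpha)}$.

\medskip\noindent\textbf{Part (b), upper bound.}
Let $U$ be star-shaped about $o$. Divide the unit sphere into $O(\delta^{-(d-1)})$ sets of diameter at most $\delta$. In each corresponding cone with apex $o$, choose a point $y\in U$ whose distance from $o$ is within $\delta$ of the supremum. The segments $[o,y]$ lie in $U$, and every point of $U$ is within $O(\delta)$ of one of them. Round their endpoints to a grid of mesh $\delta$. Then $U$ is within Hausdorff distance $O(\delta)$ of a set $\widetilde U$ from a fixed family of cardinality $\exp(O(\delta^{-(d-1)}\log(1/\delta)))$.

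Do this for each patch, and let $\iota(x)$ be the first index of a set $\widetilde U_i$ nearest to $x$. Then $x$ is within $O(\delta)$ of $U_{\iota(x)}$. Let $f_i\in\cB_C(\Omega)$ agree with $\eta$ on $U_i$. Both $\eta$ and $f_i$ are $C$-Lipschitz, so $|\eta(x)-f_{\iota(x)}(x)|\lesssim\delta$. Take $\delta$ to be a small multiple of $\eps$. By (A1) and Lemma~\ref{lem:select}, we have $H_n(\eps)\lesssim\eps^{-(d-1)}\log(n/\eps)$ for $d\ge3$. Apply Proposition~\ref{prop:oracle} with $\eps=\frac12n^{-1/(1+\alpha+d)}$.

\medskip\noindent\textbf{Part (b), lower bound.}
Fix a smooth even function $\varphi:\R\to[0,1]$ that is supported in $[-1,1]$, satisfies $\varphi(0)=1$ and has a nonnegative Fourier transform. A normalized convolution square of an even nonnegative bump has these properties. Let
\[
\Phi_k(x)=\varphi(8kx_d)\prod_{i<d}\psi(kx_i).
\]
After multiplication by a fixed cutoff in the first $d-1$ variables, $\Phi_k$ has first Fourier moment $O(k)$. So $\frac12\pm h\Phi_k\in\cB_1(\Omega)$ for $h=c_2/k$, where $c_2=c_2(d)\le\frac18$. On $\Omega$, the function $\Phi_k$ vanishes outside the boxes
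\[
K_v'=\frac{v+[\frac14,\frac34]^{d-1}}k\times\Bigl[0,\frac1{8k}\Bigr],\qquad v\in\{0,\dots,k-1\}^{d-1},
\]
and it takes the value $1$ in each box.

Let $o=(\frac12,\dots,\frac12,1)$. Define the shadow of $K_v'$ by
\[
S_v=\Omega\cap\{o+t(x-o):x\in K_v',\ t\ge1\}.
\]
The last coordinate forces $t\le1+1/(7k)$, so each of the other coordinates moves by at most $1/(14k)$. The shadows are therefore compact and disjoint, and they do not contain $o$. The patches $U_\pm=\Omega\setminus\bigcup_{\tau_v=\mp1}S_v$ cover $\Omega$ and are star-shaped about $o$. The function $\eta_\tau=\frac12+h\Phi_k\sum_v\tau_v\one_{K_v'}$ equals $\frac12\pm h\Phi_k$ on $U_\pm$. These functions shatter $k^{d-1}$ singletons at height $h$, with $A_0=\{o\}$. Lemma~\ref{lem:assouad} with $k=\lceil n^{1/(1+\alpha+d)}\rceil$ gives the lower bound.\qed

\subsection{Proof of Proposition~\ref{prop:cube}}
We use Barron's observation \cite{Bar93} that positive definite functions have small Fourier moments. With $\varphi$ as above, let $\phi(t)=\sum_{j\in\Z}\varphi(4d(t-j))$. Its Fourier coefficients are nonnegative and sum to $\phi(0)=1$. So $\phi$ is the characteristic function of a random variable with second moment $-\phi''(0)=16d^2|\varphi''(0)|$. It follows that
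\[
\Phi(x)=e^{-\norm x_2^2/(2d)}\prod_{i=1}^d\phi(x_i)
\]
is the characteristic function of a probability density $F$ with $\int\norm\xi_1F(\xi)\,d\xi\le Kd^2$, for an absolute constant $K\ge1$. Hence $\frac12\pm\frac14\Phi\in\cB_{Kd^2}(\Omega)$.

On $\Omega$, the function $\Phi$ vanishes outside the disjoint sets $B_v=\{x\in\Omega:\norm{x-v}_1\le\frac14\}$, $v\in\{0,1\}^d$. Also $\Phi(v)\ge\frac12$ at each vertex. Put
\[
\eta_\tau=\frac12+\frac14\Phi\sum_v\tau_v\one_{B_v},\qquad U_\pm=\Omega\setminus\bigcup_{\tau_v=\mp1}B_v.
\]
The patches cover $\Omega$, and $\eta_\tau=\frac12\pm\frac14\Phi$ on $U_\pm$. They are convex because $x\mapsto\norm{x-v}_1$ is affine on $\Omega$.

Let $P_X$ be uniform on the vertices, and let $\tau$ be uniformly random. If $n\le2^{d-1}$, the test point is absent from the sample with probability at least $1/2$. On this event its sign is uniform and independent of the sample. The average excess risk is therefore at least $2\cdot\frac18\cdot\frac12\cdot\frac12=\frac1{16}$.\qed

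\section{Conclusion}
Barron regularity on an unknown open cover gives the same minimax excess risk as H\"older smoothness $\frac12$, $\frac23$, $1$ or $2$, according to the notion of Barron function used. Two patches are enough for this, and deep ReLU networks attain the resulting rates. A dimension-free exponent that is uniform over locally Barron functions requires a hypothesis on the cover, such as sufficient overlap or convexity.

Several questions remain. We have not optimized the dependence on $M$. For star-shaped covers we found the exponent only in the classical Barron model, and for the model $\BA$ with very small overlap the bounds of Theorem~\ref{thm:overlap} do not match. It would also be useful to know whether a practical training method attains the rates of Theorem~\ref{thm:upper}.

\end{document}
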